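# Bayesian Density Estimation on Singular Spaces with Applications to Three-Dimensional Shapes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Location mixtures of complex Watson kernels approximate every continuous density on the planar shape space uniformly. This article asks whether the construction survives in higher dimensions, where the shape space has singular points. On a compact, finite-dimensional metric space with curvature bounded below, we consider location mixtures with a common bandwidth and a kernel that is a smooth, strictly decreasing and sufficiently decaying function of distance. These mixtures are uniformly dense among continuous densities if and only if the space has no singular point.

We then find the statistical cost for Dirichlet process mixtures of Watson kernels on the $d$-dimensional space of shapes of $k$ landmarks in $m\ge3$ dimensions, with densities taken relative to the uniform shape distribution. Put $q=k-m+1$. At any positive continuous density that is neither uniform nor itself a mixture, the posterior cannot contract faster than $n^{-q/(2q+d)}$ in Hellinger distance, whatever the prior on the bandwidth. A standard conjugate-type prior attains this rate up to logarithms when the density has Hölder smoothness at least $q$. In three dimensions the exponent is $(k-2)/(5k-11)$, which never exceeds $2/9$. Averaging over rotations in the kernel, instead of optimizing over them, restores the minimax rate up to logarithms for positive densities of any Hölder smoothness.

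*Some key words:* Alexandrov space; Dirichlet process mixture; Posterior contraction rate; Procrustes distance; Shape space; Singular stratum; Watson distribution.

## 1. INTRODUCTION

Bhattacharya & Dunson (2010) developed kernel mixture priors on compact metric spaces. They showed that location mixtures of complex Watson kernels on the planar shape space give positive probability to every uniform neighbourhood of every continuous density. The Watson kernel depends only on the Procrustes distance between two shapes, so it can equally well be written down for landmarks in three dimensions. The shape space is then no longer a manifold, since it is singular at the collinear shapes (Kendall et al., 1999). These form a null set of high codimension, and one might expect a nonparametric mixture not to notice them. We ask whether it does.

Existing theory does not address this question. Strong consistency was obtained by Bhattacharya & Dunson (2012) under general conditions that they verified for spheres and planar shapes, and Lin et al. (2017) treated Stiefel manifolds. Bariletto & Walker (2026) removed several of the usual prior restrictions for Gaussian mixtures on the line. Adaptive near-minimax rates are known for Euclidean Gaussian mixtures (Kruijer et al., 2010; Shen et al., 2013), for mixtures near a smooth submanifold (Berenfeld et al., 2022), and for heat kernel Gaussian process priors (Castillo et al., 2014). We know of no geometric condition that is necessary and sufficient for uniform support, and of no contraction rate for mixtures on three-dimensional shape space.

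Singular points have been studied in other problems. Kernel density estimators are biased at boundaries and branching points (Berry & Sauer, 2017; Takazawa & Sei, 2025), but there the bias can be removed by reweighting. A mixture model is already free to reweight, so an obstruction must hold for all mixing distributions at once. Closer to our argument is the theorem of Huckemann (2012) that intrinsic means avoid the singular strata of a shape space. The one-sidedness responsible for that result also drives our lower bounds.

Section 2 shows that, for smooth isotropic kernels, a single singular point destroys uniform support. Section 4 shows that, for Watson mixtures of shapes in three or more dimensions, the singular set also caps the contraction rate. The cap applies at individual densities, including infinitely differentiable ones, and not only in the worst case over a class. We determine its exponent and show that a simple change of kernel removes it. Proofs are in the Appendix.

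## 2. ISOTROPIC KERNEL MIXTURES ON COMPACT METRIC SPACES

Let $(M,\rho)$ be a compact Alexandrov space of finite dimension $d\ge1$, that is, a geodesic space with curvature bounded below in the sense of triangle comparison (Burago et al., 1992). Examples are compact Riemannian manifolds, their quotients by compact isometry groups, and convex bodies. Magnifying $M$ about a point gives in the limit its tangent cone. The point is *regular* if this cone is isometric to $\mathbb R^d$, and *singular* otherwise.

Fix a probability measure $\lambda$ with support $M$. For a probability measure $P$ on $M$ and $\sigma>0$, define

$$
f(x;P,\sigma)=\int K(x;\mu,\sigma)P(d\mu),\qquad 
K(x;\mu,\sigma)=\frac{\psi[\varphi\{\rho(x,\mu)\}/\sigma^{1/2}]}{c(\mu,\sigma)}, \tag{1}
$$

where $c(\mu,\sigma)$ makes $K$ a density with respect to $\lambda$.

ASSUMPTION 1. *The profile $\psi:[0,\infty)\to(0,\infty)$ is continuously differentiable, with $\psi'(0)=0$, $\psi'(t)<0$ for $t>0$, and $\psi(t)+|\psi'(t)|\le C(1+t)^{-d-1}$.*

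ASSUMPTION 2. *The function $\varphi$ is Lipschitz on $[0,\operatorname{diam}M]$, positive except at zero, and $\varphi(t)/t\to1$ as $t\to0$.*

These assumptions cover Gaussian and Student profiles in the geodesic or the chordal distance, the latter profile with at least one degree of freedom. Set $f(\cdot\,;P,\infty)=1$, and let $\mathcal F$ be the class of all mixtures with $\sigma\in(0,\infty]$. Every member of $\mathcal F$ is Lipschitz, so $\mathcal F$ omits some positive continuous densities.

THEOREM 1. *Suppose Assumptions 1 and 2 hold, and let $f_0$ be a continuous density.*

*(i) If every point of $M$ is regular, then $\inf_P\|f(\cdot\,;P,\sigma)-f_0\|_\infty\to0$ as $\sigma\to0$. Any prior on $(P,\sigma)$ with full weak support gives positive probability to every uniform neighbourhood of $f_0$.*

*(ii) If $f_0(x_0)>0$ at some singular point $x_0$ and $f_0\notin\mathcal F$, then $\inf_{f\in\mathcal F}\|f-f_0\|_\infty>0$. Hence no prior on $(P,\sigma)$ has $f_0$ in its uniform support or is uniformly consistent at $f_0$.*

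The condition $\psi'(0)=0$ cannot simply be dropped. On $[0,1]$ the kernel $\exp(-|x-\mu|/h)$ integrates to one against $(\delta_0+\delta_1+d\mu/h)/2$ for every $x$, so its mixtures are uniformly dense despite the endpoints. This measure is known as a weighting in the theory of magnitude (Leinster & Meckes, 2017). The proof of part (ii) shows that, for a smooth profile, a tangent cone has a positive weighting only if it is Euclidean.

## 3. THE SHAPE SPACE $\Sigma_m^k$

### 3.1. Geometry

Let $k>m\ge2$ and $p=k-1$. After location and size are removed, $k$ landmarks in $\mathbb R^m$ give a point of the unit sphere $S$ of $m\times p$ matrices, with $\langle x,y\rangle=\operatorname{tr}(xy^T)$. The shape space is $\Sigma_m^k=S/SO(m)$, with distance defined by

$$
\cos\rho(x,y)=\max_{R\in SO(m)}\langle x,Ry\rangle ,\qquad 0\le\rho\le\pi/2 .
$$

It is an Alexandrov space of dimension $d=mp-1-m(m-1)/2$. We identify functions on $\Sigma_m^k$ with rotation-invariant functions on $S$.

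Let $s_1\ge\dots\ge s_m$ be the singular values of $x$, and put

$$
r(x)=(s_{m-1}^2+s_m^2)^{1/2}.
$$

This is the Euclidean distance from $x$ to the matrices of rank at most $m-2$, so it is 1-Lipschitz. The group acts freely where $r>0$, and that part of $\Sigma_m^k$ is a Riemannian manifold. The shapes with $r=0$ are singular (Kendall et al., 1999). For $m=2$ we have $r\equiv1$, while for $m=3$ the singular shapes are the collinear ones.

COROLLARY 1. *Under Assumptions 1 and 2, the mixtures (1) are uniformly dense among the continuous densities on $\Sigma_m^k$ if and only if $m=2$.*

### 3.2. Uniform distribution

From now on $\lambda$ is the shape distribution of a uniform point of $S$. For $m=2$ it is the normalized Riemannian volume. For $m\ge3$ the singular preshapes have codimension $2q$ in $S$, where

$$
q=k-m+1 .
$$

We write $H^2(f,g)=\int(f^{1/2}-g^{1/2})^2d\lambda$ for the squared Hellinger distance.

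### 3.3. Watson distribution

The isotropic Watson kernel on $\Sigma_m^k$ is

$$
K(x;\mu,\sigma)=c(\mu,\sigma)^{-1}\exp\{-\sin^2\rho(x,\mu)/\sigma\}. \tag{2}
$$

For $m=2$ it is the complex Watson density (Dryden & Mardia, 1998). It has the form (1) with $\psi(t)=e^{-t^2}$ and $\varphi=\sin$. In the rest of the article, $\mathcal F$ is the class of mixtures of (2), together with the uniform density. Few smooth densities belong to it.

PROPOSITION 1. *Let $m\ge3$. A member of $\mathcal F$ that is differentiable on $S$ takes the same value at every shape and at its mirror image.*

### 3.4. Rotation-averaged distribution

The kernel (2) optimizes over the unknown rotation. One may instead integrate it out, as is done for offset normal distributions (Goodall & Mardia, 1993):

$$
\bar K(x;\mu,\sigma)=\bar c(\sigma)^{-1}\int_{SO(m)}\exp(-\|x-R\mu\|^2/\sigma)\,dR, \tag{3}
$$

where $dR$ is the Haar probability measure. This is the shape density of a von Mises–Fisher preshape, and its normalizing constant does not involve $\mu$. If a latent rotation is attached to each observation, its full conditional distribution is matrix Fisher. Under a uniform base measure, the full conditionals of the kernel locations are von Mises–Fisher.

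## 4. DENSITY ESTIMATION ON THE SHAPE SPACE

The singular set imposes an approximation error that smoothness of the true density cannot reduce.

PROPOSITION 2. *Let $m\ge3$, and let $f_0\notin\mathcal F$ be continuous and positive. For the kernel (2) there is $c>0$ such that*

$$
H\{f(\cdot\,;P,\sigma),f_0\}\ge c\min(\sigma^{q/2},1)\quad\text{for all }P\text{ and }\sigma .
$$

Seen from a singular shape, along a ray leaving the singular set at right angles, no kernel centre lies behind. The ray therefore behaves like a half-line, on which Gaussian kernels cannot add up to a constant. The resulting error is of order one in a tube of radius $\sigma^{1/2}$, which has probability of order $\sigma^q$. A small bandwidth narrows the tube but increases the posterior spread. Balancing the two effects gives the next result.

THEOREM 2. *Let $m\ge3$, and let $f_0\notin\mathcal F$ be continuous and positive. Use the kernel (2), with $P\sim\mathrm{DP}(\omega_0P_0)$ for any $\omega_0>0$ and $P_0$, and any independent prior on $\sigma$. There is $\eta>0$ such that*

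$$
\sup_{x_1,\dots,x_n}\Pi\{H(f,f_0)\le\eta\, n^{-q/(2q+d)}\mid x_1,\dots,x_n\}\to0,
$$

*the supremum being over all samples for which the posterior is defined.*

For the matching upper bound we use the form of prior chosen by Bhattacharya & Dunson (2010).

ASSUMPTION 3. *Independently, $\sigma^{-1}\sim\mathrm{Ga}(a,b)$ and $P\sim\mathrm{DP}(\omega_0P_0)$, where $P_0$ has a $\lambda$-density bounded away from zero.*

ASSUMPTION 4. *The data are independent draws from a positive density $f_0\in C^\beta(S)$, $\beta>0$. That is, its derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$.*

THEOREM 3. *Suppose Assumptions 3 and 4 hold. Put $\gamma=\min(\beta,q)$ for the kernel (2) with $m\ge3$. Put $\gamma=\beta$ for the kernel (2) with $m=2$, and for the kernel (3) with any $m\ge2$. Then, for some $t>0$,*

$$
\Pi\{H(f,f_0)>n^{-\gamma/(2\gamma+d)}(\log n)^t\mid x_1,\dots,x_n\}\to0\quad\text{in probability}.
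$$

The usual minimax rate for smoothness $\beta$ in dimension $d$ is $n^{-\beta/(2\beta+d)}$. Thus for $m\ge3$ the Watson mixture adapts up to smoothness $q$ and no further, whereas the rotation-averaged mixture adapts to every smoothness.

Because the bandwidth is shared, the loss is not confined to shapes near the singular set.

COROLLARY 2. *Let $m\ge3$ and use the kernel (2). Suppose Assumptions 3 and 4 hold with $\beta\ge q$ and $f_0\notin\mathcal F$. For every nonempty open $U\subset\Sigma_m^k$ there is $t>0$ such that*

$$
\Pi\Big\{\int_U|f-f_0|\,d\lambda\le n^{-q/(2q+d)}(\log n)^{-t}\,\Big|\, x_1,\dots,x_n\Big\}\to0\quad\text{in probability}.
$$

## 5. APPLICATION TO GAUSSIAN LANDMARKS IN THREE DIMENSIONS

Suppose that each observation is a fixed non-coplanar configuration in $\mathbb R^3$ plus isotropic Gaussian noise. The shape density is then positive and infinitely differentiable on $S$. If the noise is small enough, this density concentrates near a shape that differs from its mirror image, so it lies outside $\mathcal F$ by Proposition 1.

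Here $q=k-2$ and $d=3k-7$. Under Assumption 3, Theorems 2 and 3 show that the Watson mixture contracts at rate

$$
n^{-(k-2)/(5k-11)}
$$

up to logarithmic factors. The exponent is $2/9$ for four landmarks and $6/29$ for eight, and it decreases to $1/5$. For the same data, the kernel (3) gives the rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$.

These statements are asymptotic. The constant in Proposition 2 depends on the size of $f_0$ at the singular shapes, so for highly concentrated data the effect may appear only in very large samples. We have not matched the logarithmic factors, and our lower bounds do not cover mixtures with a separate bandwidth for each component.

## APPENDIX

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $h=\sigma^{1/2}$, $B(x,t)$ for an open ball, and $V$ for $d$-dimensional Hausdorff measure. For a finite measure $Q\ne0$, the integral of the unnormalized kernel against $Q$ is proportional to a mixture with $P(d\mu)\propto c(\mu,\sigma)Q(d\mu)$.

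The map $(P,\sigma)\mapsto f(\cdot\,;P,\sigma)$ is continuous into $C(M)$ for $\sigma\in(0,\infty]$, with the weak topology on $P$. Hence the mixtures with $\sigma\ge\sigma_1>0$ form a compact set.

### Proof of Theorem 1 and Corollary 1

We use three standard facts.

(a) Let $v(t)$ be the volume of a ball of radius $t$ in the model space of the curvature bound. Then $V\{B(x,t)\}/v(t)$ is nonincreasing in $t$, is at most one, and tends to one as $t\to0$ if $x$ is regular (Burago et al., 1992, §10). In particular, a ball of radius $Lh$, $L\ge1$, is covered by $CL^d$ balls of radius $h$.

(b) On a tangent cone $T$ with apex $o$, put $|y|=\rho(o,y)$ and $\langle u,y\rangle=\{|u|^2+|y|^2-\rho(u,y)^2\}/2$. This product is positively homogeneous in each argument. Every $u\in T$ has a polar vector $u^*$, satisfying $|u^*|\le|u|$ and $\langle u,y\rangle+\langle u^*,y\rangle\ge0$ for all $y\in T$ (Petrunin, 2007, Lemma 1.3.9).

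(c) By the splitting theorem, $T=\mathbb R^j\times T'$, where $T'$ contains no line (Petrunin, 2007, Theorem 2.3.1).

*Part (i).* The ratio in (a) is lower semicontinuous in $x$, so by Dini's theorem it tends to one uniformly. Take $Q=f_0V/\{h^d\int_{\mathbb R^d}\psi(|u|)du\}$. The decay of $\psi$ and the bound $V\{B(x,t)\}\le Ct^d$ then give

$$
\int\psi[\varphi\{\rho(x,\mu)\}/h]\,Q(d\mu)\to f_0(x)
$$

uniformly in $x$. Normalizing proves the first assertion. The second follows from continuity in $(P,\sigma)$.

*Part (ii).* Suppose that $f(\cdot\,;P_i,h_i^2)\to f_0$ uniformly. Since $f_0\notin\mathcal F$, compactness forces $h_i\to0$. Put $Q_i=P_i/c(\cdot,h_i^2)$. The mixtures are uniformly bounded, so $Q_i\{B(y,h_i)\}\le C$ for all $y$. By (a), $Q_i\{B(x_0,Lh_i)\}\le CL^d$ for $L\ge1$.

Magnify $M$ by $1/h_i$ about $x_0$. Along a subsequence, $Q_i$ converges vaguely to a measure $Q$ on the tangent cone $T$, with the same growth bound. The decay of $\psi$ controls the tails uniformly, so

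$$
\int\psi\{\rho(u,y)\}\,Q(dy)=f_0(x_0)>0\qquad(u\in T). \tag{A1}
$$

For $|u|=1$ we have $\rho(tu,y)^2=t^2+|y|^2-2t\langle u,y\rangle$. Differentiate (A1) along the ray $tu$ at $t=0$, using dominated convergence. An atom at $o$ contributes nothing because $\psi'(0)=0$. We obtain

$$
\int_{T\setminus\{o\}}\langle u,y\rangle\,\frac{|\psi'(|y|)|}{|y|}\,Q(dy)=0, \tag{A2}
$$

and by homogeneity this holds for every $u\in T$.

Let $y_0\ne o$ lie in the support of $Q$, and take $u=y_0/|y_0|$. Add (A2) for $u$ and for $u^*$. The continuous nonnegative function $\langle u,\cdot\rangle+\langle u^*,\cdot\rangle$ must then vanish at $y_0$. Thus $\langle u^*,u\rangle=-1$, so $|u^*|=1$ and $y_0$ lies on a line through $o$. This step is akin to the rigidity theorem of Yokota (2012) for barycentres.

Write $o=(0,o')$ in the splitting (c). Lines through $o$ lie in $\mathbb R^j\times\{o'\}$, so $Q$ is carried by that set. Since $x_0$ is singular, $T'$ contains a point $u'\ne o'$. The point $(0,u')$ is strictly farther than $o$ from every point in the support of $Q$. As $\psi$ is strictly decreasing, this contradicts (A1).

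Corollary 1 follows because $\Sigma_m^k$ has singular points exactly when $m\ge3$. □

### Lemma 1

Let $D=mp-1$ be the dimension of $S$.

LEMMA 1. *(i) For $t\le1$, $\Sigma_m^k$ is covered by $Ct^{-d}$ balls of radius $t$. Also $V(\Sigma_m^k)<\infty$.*

*(ii) For $h\le1$, $\lambda\{B(\mu,h)\}\ge ch^D$ and, in (2), $c(\mu,h^2)\ge ch^D$. The mass of (2) outside $B(\mu,Lh)$ tends to zero as $L\to\infty$, uniformly in $\mu$ and $h\le1$.*

*(iii) Let $m\ge3$. Then $\lambda\{r\le t\}\le Ct^{2q}$. There are $a_0,t_0>0$ and a finite measure $\nu\neq0$ on the pairs $(x_0,v)\in S\times S$ with*

$$
\operatorname{rank}x_0=m-2,\quad s_{m-2}(x_0)\ge a_0,\quad x_0v^T=0,\quad x_0^Tv=0,
$$

*such that, for every measurable $\phi\ge0$ on $\Sigma_m^k$,*

$$
\int\phi\,d\lambda\ge\iint_0^{t_0}\phi(x_0\cos t+v\sin t)\,t^{2q-1}dt\,\nu(dx_0,dv). \tag{A3}
$$

*Proof.* (i) Every orbit meets the sphere $S'\subset S$ of matrices with zeros below the diagonal. This sphere has dimension $d$, and the quotient map is 1-Lipschitz.

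(ii) Take a maximal $2h$-separated subset of the orbit of $\mu$ in $S$. The spherical balls of radius $h$ about its points are disjoint, and those of radius $(L+2)h$ cover the $Lh$-neighbourhood of the orbit. Hence $\lambda\{B(\mu,h)\}\ge ch^D$, and $\lambda\{B(\mu,Lh)\}\le CL^D\lambda\{B(\mu,h)\}$ for $L\ge1$. Now use $c(\mu,h^2)\ge e^{-1}\lambda\{B(\mu,h)\}$ and sum over annuli.

(iii) Under the uniform law on $S$, the singular values are independent of the singular vectors. Their density on the ordered part of the unit sphere is proportional to $\prod_i s_i^{p-m}\prod_{i<j}(s_i^2-s_j^2)$ (Muirhead, 1982, §3.2).

Split off the two smallest singular values by writing $x=x_0\cos t+v\sin t$, where $\sin t=r(x)$. In these coordinates the density is the product of four factors: a function of $(x_0,v)$, a power of $\cos t$,

$$
(\sin t)^{2(p-m)+3}=(\sin t)^{2q-1},\qquad\text{and}\qquad\prod_{i\le m-2<j}(s_i^2-s_j^2).
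$$

The last factor is at most one. It is bounded below when $s_{m-2}(x_0)\ge a_0=1/(2m^{1/2})$ and $t$ is small. Both claims follow. □

### Proof of Proposition 1

The uniform density is reflection invariant, so let $\sigma<\infty$. Write $f(x)=\int\exp\{u_y(x)^2/\sigma\}Q(dy)$, where $u_y(x)=\max_R\langle x,Ry\rangle$ and $Q$ is finite.

Let $x$ have entry one in position $(1,i)$ and zeros elsewhere. Then $u_y(x)$ is the length of column $i$ of $y$. Let $v\in S$ have zero first row. The right derivatives of $u_y(x\cos t\pm v\sin t)$ at $t=0$ sum to

$$
\max\langle v,Ry\rangle-\min\langle v,Ry\rangle\ge0,
$$

where $R$ ranges over the rotations attaining $u_y(x)$. If $f$ is differentiable, this sum vanishes for $Q$-almost every $y$ with $u_y(x)>0$.

The set of optimal rotations is invariant under left multiplication by $\{1\}\oplus SO(m-1)$. Since $m\ge3$, the average of $\langle v,gRy\rangle$ over $g$ in this group is zero. Hence $\langle v,Ry\rangle=0$ for optimal $R$. Letting $v$ run through a basis shows that $y$ has rank one.

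Every $y$ has a nonzero column, so $Q$ is carried by matrices of rank one. Each such $y$ is fixed by a reflection, and therefore $u_y$ is reflection invariant. □

### Proof of Proposition 2

By compactness it suffices to treat small $h$. Put $\delta=h\log(1/h)$ and $Q=P/c(\cdot,\sigma)$, which has total mass at most $Ch^{-D}$. Fix $(x_0,v)$ as in Lemma 1(iii), and let $x_t=x_0\cos t+v\sin t$. All estimates below are uniform in $P$, $x_0$ and $v$.

Multiplication by orthogonal matrices on either side preserves $\rho$. We may therefore take $x_0$ to be diagonal, with $v$ vanishing outside the last two rows. The group $\mathcal G=\{I_{m-2}\}\oplus SO(2)$ then fixes $x_0$.

For a shape within $\delta$ of $x_0$, choose a representative $y$ with $\langle x_0,y\rangle=\cos\rho(x_0,y)$, and put

$$
Z(y)=\max_{g\in\mathcal G}\langle v,gy\rangle .
$$

Since $I_{m-2}\oplus(-I_2)$ belongs to $\mathcal G$, we have $Z\ge0$. Also $Z\le\|y-x_0\|\le\delta$. We claim that, for $0\le t\le h$,

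$$
\cos\rho(x_t,y)=\cos t\,\cos\rho(x_0,y)+Z(y)\sin t+O(\delta^3). \tag{A4}
$$

The lower bound follows by restricting the rotation to $\mathcal G$.

For the upper bound, let $R$ maximize $\langle x_t,Ry\rangle$. Then $\|x_t-Ry\|\le2\delta$, so $\|Rx_0-x_0\|\le4\delta$. Thus $R$ moves each of the first $m-2$ basis vectors by at most $4\delta/a_0$. It follows that $R=R'g$ with $g\in\mathcal G$ and $\|R'-I\|\le C\delta$. Because $x_0v^T=0$, we have $\langle v,(R'-I)x_0\rangle=0$, and so

$$
\langle v,Ry\rangle=\langle v,gy\rangle+\langle v,(R'-I)g(y-x_0)\rangle\le Z(y)+C\delta^2 .
$$

Together with $\langle x_0,Ry\rangle\le\cos\rho(x_0,y)$, this proves (A4).

Squaring (A4) gives

$$
\sin^2\rho(x_t,y)=\sin^2\rho(x_0,y)+t^2-2tZ(y)+O(\delta^3),
$$

and $\delta^3=o(h^2)$. Centres farther than $\delta$ from $x_0$ contribute at most $Ch^{-D}\exp\{-c\log^2(1/h)\}=o(1)$ to the mixture. Therefore, uniformly in $s\in[0,1]$,

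$$
f(x_{hs};P,\sigma)=\{1+o(1)\}e^{-s^2}\Lambda(s)+o(1), \tag{A5}
$$

where

$$
\Lambda(s)=\int_{\rho(x_0,y)\le\delta}e^{2sZ(y)/h}\,e^{-\sin^2\rho(x_0,y)/\sigma}\,Q(dy).
$$

As $Z\ge0$, the function $\Lambda$ is nondecreasing, and the Cauchy–Schwarz inequality gives

$$
\{\Lambda(3s)-\Lambda(2s)\}^2\le\{\Lambda(2s)-\Lambda(s)\}\{\Lambda(4s)-\Lambda(3s)\}. \tag{A6}
$$

We next show that, for all small $h$,

$$
\int_0^1\{f(x_{hs};P,\sigma)^{1/2}-f_0(x_{hs})^{1/2}\}^2s^{2q-1}ds\ge c. \tag{A7}
$$

If not, there is a sequence of $(h,P,x_0,v)$ with $h\to0$ along which the integral tends to zero and $f_0(x_0)\to b_0>0$. By (A5), along a subsequence $\Lambda(s)\to b_0e^{s^2}$ for almost every $s$. By monotonicity the convergence holds for every $s\in(0,1)$. Then $e^{s^2}$ satisfies (A6), which reads $25s^4\le21s^4+O(s^6)$. This is false for small $s$, so (A7) holds.

Substituting (A7) in (A3), with $t=hs$, gives $H^2\ge ch^{2q}$. □

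### Lemma 2

LEMMA 2. *Let $f_0$ be continuous and positive, and let $U$ be nonempty and open. Suppose that $h_n\to0$ and $nh_n^d\to\infty$, and put $\epsilon_n=(nh_n^d)^{-1/2}$. Let $P\sim\mathrm{DP}(\alpha)$, where $\alpha$ has total mass $N=n+\omega_0$. For the kernel (2) there is $\eta>0$ such that*

$$
\operatorname{pr}\Big\{\int_U|f(\cdot\,;P,\sigma)-f_0|\,d\lambda\le\eta\epsilon_n\Big\}\to0,
$$

*uniformly in $\alpha$ and in $\sigma\le h_n^2$.*

*Proof.* Shrink $U$ so that it is a coordinate ball with closure in $\{r>0\}$ and $\int_Uf_0\,d\lambda\le1/4$. On $U$, $\lambda$ has a smooth positive density. So for small $\tau$, $U$ contains $J\asymp\tau^{-d}$ disjoint balls $B(z_j,3\tau)$ such that each $B(z_j,\tau)$ has $f_0$-probability at least $16\zeta/J$. Here $\zeta\in(0,1/4)$ does not depend on $\tau$.

Take $\tau=Lh_n$, with $L$ so large that every kernel has mass at most $\zeta$ outside $B(\mu,\tau)$; Lemma 1(ii) permits this. Put $B_j=B(z_j,2\tau)$, and call $j$ *light* if $\alpha(B_j)<\zeta N/J$.

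Suppose first that at least half the indices are light. By Chebyshev's inequality, $P$ gives mass at most $2\zeta$ to the union of the light $B_j$, except with probability $O(1/n)$. The union of the corresponding balls $B(z_j,\tau)$ then has mixture probability at most $3\zeta$. Its $f_0$-probability is at least $8\zeta$, so the integral is at least $5\zeta$.

Otherwise, the set $I$ of indices that are not light has $|I|\ge J/2$. Write $P=\Gamma/\Gamma(\Sigma_m^k)$, where $\Gamma$ is a gamma process with shape measure $\alpha$. Condition on $\Gamma$ outside $\bigcup_{j\in I}B_j$, and on its normalized restrictions $P_j$ to these balls. The masses $G_j=\Gamma(B_j)$, $j\in I$, remain independent gamma variables. Their shapes are at least $\zeta N/J\to\infty$, so their densities are at most $C(J/N)^{1/2}$. With $f_j=f(\cdot\,;P_j,\sigma)$,

$$
\Gamma(\Sigma_m^k)(f-f_0)=\sum_{j\in I}G_j(f_j-f_0)+g,
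$$

where $g$ is fixed by the conditioning.

Each $f_j$ has mass at least $3/4$ in $B(z_j,3\tau)$. Integrating over these disjoint balls gives, for all real $a_j$,

$$
\int_U\Big|\sum_{j\in I}a_j(f_j-f_0)\Big|\,d\lambda\ge\Big(\frac34-\frac14-\frac14\Big)\sum_{j\in I}|a_j| .
$$

On the event in the lemma, provided $\Gamma(\Sigma_m^k)\le2N$, the vector $(G_j)$ therefore lies in a fixed $\ell^1$ ball of radius $16N\eta\epsilon_n$. This has conditional probability at most

$$
\frac{(32N\eta\epsilon_n)^{|I|}}{|I|!}\{C(J/N)^{1/2}\}^{|I|}\le\{C'\eta\epsilon_n(N/J)^{1/2}\}^{|I|}.
$$

Since $N/J\asymp\epsilon_n^{-2}$, the bound is at most $2^{-J/2}$ for small $\eta$. Finally, $\operatorname{pr}\{\Gamma(\Sigma_m^k)>2N\}\le1/N$. □

### Proof of Theorem 2

Take $h_n=n^{-1/(2q+d)}$, so that $h_n^q=(nh_n^d)^{-1/2}=n^{-q/(2q+d)}$. If $\sigma>h_n^2$, Proposition 2 excludes the event for small $\eta$.

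Given $\sigma$, the data and the latent locations $\mu_1,\dots,\mu_n$, the law of $P$ is $\mathrm{DP}(\omega_0P_0+\sum_i\delta_{\mu_i})$ (Antoniak, 1974). If $\sigma\le h_n^2$, apply Lemma 2 conditionally and use $\|f-f_0\|_1\le2H(f,f_0)$. □

### Lemma 3

The upper bound rests on the fact that the shape space is uniformly smooth at the scale of the distance to the singular set. For $x\in S$ with $r=r(x)>0$, let

$$
N_x=\{u:\langle u,x\rangle=0,\ ux^T\text{ symmetric}\}\cong\mathbb R^d,\qquad y(u)=\frac{x+ru}{\|x+ru\|}.
$$

LEMMA 3. *There is $\epsilon_0>0$, not depending on $x$, with the following properties. The shapes of $y(u)$, $|u|\le\epsilon_0$, cover $B(x,\epsilon_0r/2)$. For $|u|,|u'|\le\epsilon_0$,*

$$
r^{-2}\sin^2\rho\{y(u),y(u')\}=W(u,u')=(u'-u)^T\Omega(u,u')(u'-u),
$$

*where $\Omega$ is symmetric with eigenvalues in $[1/2,2]$. Both $W$ and $\Omega$ extend holomorphically to complex $|u|,|u'|<2\epsilon_0$, with bounds not depending on $x$. In this chart, $V(du)=r^d\det\Omega(u,u)^{1/2}du$.*

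*Proof.* If $z$ is optimally rotated towards $x$, then $zx^T$ is symmetric. Hence $z/\langle x,z\rangle=x+ru$ with $u\in N_x$ and $r|u|=\tan\rho(x,z)$. This gives the covering property.

Take $x$ diagonal. For $i<j$ put $E_{ij}=e_ie_j^T-e_je_i^T$ and $\omega_{ij}=(s_i^2+s_j^2)^{1/2}\ge r$. The matrices $E_{ij}x/\omega_{ij}$ are orthonormal and orthogonal to $N_x$. Parametrize the skew-symmetric matrices by

$$
A=\sum_{i<j}(r/\omega_{ij})a_{ij}E_{ij}.
$$

Then $La=Ax/r$ defines a linear isometry $L$ whose range is orthogonal to $N_x$. With $\chi(z)=(e^z-1)/z$,

$$
e^A(x+ru')=x+r\Phi(a,u'),\qquad\Phi(a,u')=e^Au'+\chi(A)La .
$$

Since $r/\omega_{ij}\le1$, the map $\Phi$ is entire, with bounds on compact sets that do not depend on $x$.

Let $|u|,|u'|\le\epsilon$, and let $R=e^A$ minimize $\|x+ru-R(x+ru')\|$, where $A$ has operator norm at most $\pi$. Comparison with $R=I$ gives $\|(R-I)x\|\le4\epsilon r$. On the other hand, $\chi(A)$ is normal with eigenvalues of modulus at least $2/\pi$, so

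$$
\|(R-I)x\|=\|\chi(A)Ax\|\ge(2/\pi)r|a| .
$$

Thus $|a|\le2\pi\epsilon$.

Now $\|u-\Phi(a,u')\|^2$ equals $|u-u'|^2+|a|^2$ plus terms of degree at least three. By the implicit function theorem it has a unique critical point in $a$ near zero, which is holomorphic in $(u,u')$ on a fixed complex neighbourhood of zero. The minimum value $E(u,u')$ is therefore holomorphic and uniformly bounded there, with leading term $|u-u'|^2$.

Writing $n_u=(1+r^2|u|^2)^{1/2}$, we have

$$
2(1-\cos\rho)=\{r^2E-(n_u-n_{u'})^2\}/(n_un_{u'}).
$$

So $W$ has the same properties as $E$. It is nonnegative for real arguments and vanishes on the diagonal. Taylor's formula with integral remainder now gives $\Omega$, with $\Omega(0,0)=I$, and we shrink $\epsilon_0$ as needed. The metric tensor in the chart is $r^2\Omega(u,u)$, which gives the formula for $V$. □

### Lemma 4

LEMMA 4. *Suppose Assumption 4 holds, and define $\gamma$ as in Theorem 3. For either kernel and all small $h$, with $\ell=\log(1/h)$, there is a probability measure $P_h$ with at most $Ch^{-d}\ell^{3d}$ atoms such that*

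$$
H^2\{f(\cdot\,;P_h,h^2),f_0\}\le Ch^{2\gamma}\ell^{2q}.
$$

*Proof.* We adapt the iterated bias correction of Kruijer et al. (2010) and the moment matching of Ghosal & van der Vaart (2001). Steps 1–3 treat the kernel (2), and Step 4 treats the kernel (3).

*Step 1: bias correction.* Let $\delta=h\ell$ and $N=\lceil\beta\rceil$. Let $\xi$ be smooth with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Define

$$
Tg(x)=(\pi h^2)^{-d/2}\int e^{-\sin^2\rho(x,y)/h^2}\,\xi\{\sin^2\rho(x,y)/\delta^2\}\,g(y)\,V(dy).
$$

Let $A_0$ be a large constant. Suppose that $r=r(x)\ge(A_0-2)\delta$, and put $\theta=h/r$. In the chart at $x$, for $|u|\le\epsilon_0/4$,

$$
Tg(u)=\int\kappa(u,z)\,g(u+\theta z)\,dz,
$$

$$
\kappa(u,z)=\pi^{-d/2}e^{-w}\,\xi(w/\ell^2)\det\Omega(u+\theta z,u+\theta z)^{1/2},\qquad w=z^T\Omega(u,u+\theta z)z .
$$

The kernel $\kappa$ vanishes for $|z|>2\ell$, so only shifts with $|\theta z|\le C/A_0$ occur.

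By Lemma 3, $\kappa$ and each of its $u$-derivatives are $O(e^{-|z|^2/4})$. Replacing $\theta$ by zero and $\xi$ by one changes them by $O(\theta e^{-|z|^2/4})$; here we use $\theta\ge h$ and the fact that the cut-off acts only for $|z|\ge\ell/2$. After this replacement, $\kappa$ is a Gaussian density in $z$. Hence $\int\kappa\,dz-1$ and its $u$-derivatives are $O(\theta)$.

From the identity

$$
(T-I)g(u)=\Big(\int\kappa\,dz-1\Big)g(u)+\int\kappa(u,z)\{g(u+\theta z)-g(u)\}\,dz
$$

we obtain

$$
\|(I-T)g\|_{C^{s-1}}\le C\theta\|g\|_{C^s}\quad(s>1),\qquad
\|(I-T)g\|_\infty\le C\theta^s\|g\|_{C^s}\quad(0<s\le1).
$$

The norms on the left are over a ball whose radius is smaller by $C/A_0$. For large $A_0$ we may iterate $N$ times.

The $C^\beta$ norm of $f_0\{y(u)\}$ is bounded uniformly in $x$. Put $g=\sum_{j<N}(I-T)^jf_0$, so that $Tg=f_0-(I-T)^Nf_0$. On $\{r\ge A_0\delta\}$ we then have

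$$
|Tg-f_0|\le C(h/r)^\beta,\qquad|g-f_0|\le C\ell^{-\min(\beta,1)}. \tag{A8}
$$

In particular, $g$ is positive and bounded on this set.

*Step 2: a continuous mixture.* Let

$$
Q=(\pi h^2)^{-d/2}\,g\,1(r\ge A_0\delta)\,V,\qquad F(x)=\int e^{-\sin^2\rho(x,y)/h^2}Q(dy).
$$

The total mass of $Q$ is $O(h^{-d})$. Call a term *negligible* if it is uniformly $O(h^{-D}e^{-c\ell^2})$.

On $\{r\ge(A_0+2)\delta\}$, the difference $F-Tg$ is negligible. Moreover, $F\le C$ everywhere. Indeed, if $r(x)<(A_0-2)\delta$ then $F(x)$ is negligible, and otherwise $F(x)\le C\,T1(x)+o(1)\le C$.

For $m\ge3$, (A8) and Lemma 1(iii) give

$$
\int(F^{1/2}-f_0^{1/2})^2d\lambda\le C\delta^{2q}+C\int_{r\ge\delta}(h/r)^{2\gamma}d\lambda\le Ch^{2\gamma}\ell^{2q}. \tag{A9}
$$

For $m=2$ we have $r\equiv1$, and the bound is $Ch^{2\beta}$.

*Step 3: discretization.* By Lemma 1(i), we may split $\{r\ge A_0\delta\}$ into $O(h^{-d}\ell^d)$ cells of diameter at most $h/\ell$. Take a point $z_0$ in a cell and use the chart at $z_0$, with $r=r(z_0)$. The cell lies in $|u|\le2h/(\ell r)$.

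If $\rho(x,z_0)>\delta$, the unnormalized kernel is at most $e^{-c\ell^2}$ throughout the cell. Otherwise $x$ is the shape of $y(u')$ for some $|u'|\le2\delta/r$. For complex $|u|\le4h/(\ell r)$,

$$
r^2h^{-2}|W(u,u')-W(0,u')|\le Cr^2h^{-2}|u|(|u|+|u'|)\le C .
$$

So $\exp\{-r^2W(u,u')/h^2\}$ is bounded on this complex ball. By Cauchy's estimates, on the cell it is within $C2^{-\ell^2}$ of its Taylor polynomial of degree $\lceil\ell^2\rceil$.

By Carathéodory's theorem, $Q$ can be replaced on each cell by a positive measure with $O(\ell^{2d})$ atoms and the same moments up to that degree. This changes $F$ negligibly. Normalizing $F$ at most doubles its Hellinger distance from $f_0$, so (A9) proves the lemma for the kernel (2).

*Step 4: the averaged kernel.* Repeat Step 1 on the sphere $S$, with $\|x-y\|^2$ in place of $\sin^2\rho$, surface measure in place of $V$, dimension $D$, and $r=1$. The charts $(x+u)/\|x+u\|$, $u\perp x$, have the properties listed in Lemma 3.

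The operator $T$ now commutes with rotations, so $g$ is positive and rotation invariant. The resulting function $F=f_0+O(h^\beta)$ is therefore an unnormalized mixture of the kernels (3). Its mixing measure has mass $O(h^{-D})$.

If $\langle x,y\rangle=\cos\vartheta$, then $\exp(-\|x-y\|^2/h^2)=E\cos(Y\vartheta)$, where $Y$ is the difference of two independent Poisson variables with mean $h^{-2}$. Discarding $|Y|>J=\lceil\ell/h\rceil$ leaves a polynomial of degree $J$ in $\langle x,y\rangle$. By Bernstein's inequality the error is at most $2e^{-c\ell^2}$.

After averaging over rotations, this polynomial is an invariant function of $y$. It is determined by its restriction to the $d$-dimensional sphere $S'$ in the proof of Lemma 1, so it lies in a fixed space of dimension $O(J^d)$. Carathéodory's theorem gives a mixing measure with $O(h^{-d}\ell^d)$ atoms that changes $F$ negligibly. Normalizing completes the proof. □

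### Proof of Theorem 3

We use Theorem 2.1 of Ghosal & van der Vaart (2001) in the following form. Let $\tilde\epsilon_n\le\epsilon_n\to0$ with $n\tilde\epsilon_n^2\to\infty$. The posterior contracts in $H$ at a multiple of $\epsilon_n$ if:

(a) the densities with $\int f_0\log(f_0/f)\,d\lambda\le\tilde\epsilon_n^2$ and $\int f_0\log^2(f_0/f)\,d\lambda\le\tilde\epsilon_n^2$ have prior probability at least $e^{-n\tilde\epsilon_n^2}$;

(b) some set of prior probability at least $1-e^{-5n\tilde\epsilon_n^2}$ has $\epsilon_n$-entropy in $H$ at most $Cn\epsilon_n^2$.

Both kernels satisfy

$$
|\log K(x;\mu,\sigma)-\log K(x;\mu',\sigma')|\le C\{\sigma^{-1}\rho(\mu,\mu')+|\sigma^{-1}-\sigma'^{-1}|\}, \tag{A10}
$$

because their exponents do, and hence so do the logarithms of their normalizing constants. Both also satisfy $K(x;\mu,h^2)\ge ch^D$ when $\rho(x,\mu)\le h$. For (3), this follows by integrating over the rotations within $h$ of the optimal one.

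*Condition (a).* Take $h=n^{-1/(2\gamma+d)}$. Since $d\ge2$, we have $h^{-2}\le h^{-d}=nh^{2\gamma}$.

Mix the measure $P_h$ of Lemma 4, with weight $1/n$, with the uniform distribution on an $h/2$-net of $O(h^{-d})$ points. Then move every atom to a nearest point of a maximal $n^{-2}$-separated set. This gives $P^*=\sum_{j\le J}p_j\delta_{\mu_j}$ with $J\le h^{-d}(\log n)^C$.

The balls $U_j=B(\mu_j,n^{-2}/2)$ are disjoint, and $P_0(U_j)\ge cn^{-2D}$. Consider the event

$$
\sum_j|P(U_j)-p_j|\le n^{-3},\qquad|\sigma^{-1}-h^{-2}|\le n^{-1}. \tag{A11}
$$

On this event, (A10) gives $\|f(\cdot\,;P,\sigma)-f(\cdot\,;P_h,h^2)\|_1\le C/n$. The added atoms have weights at least $cn^{-2}$, so $f(\cdot\,;P,\sigma)\ge n^{-C}$ everywhere.

Both integrals in (a) are at most $CH^2(f,f_0)(1+\log\|f_0/f\|_\infty)^2$ (Ghosal & van der Vaart, 2007, Lemma 8). On (A11) they are therefore at most $h^{2\gamma}(\log n)^C$.

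Represent $P$ as a normalized gamma process. For large $n$, the first condition in (A11) holds if the process gives each $U_j$ a mass in $[p_j+n^{-5},p_j+2n^{-5}]$ and gives the remainder a mass below $n^{-4}$. These $J+1$ events are independent, and each has probability at least $n^{-C}$. The second condition in (A11) has probability at least $n^{-1}\exp(-Ch^{-2})$. Thus (a) holds with $\tilde\epsilon_n=h^\gamma(\log n)^{t_1}$ for some $t_1$.

*Condition (b).* We use the sieve of Shen et al. (2013). Let $w_j$ be the stick-breaking weights of $P$, put $J'=\lceil n\tilde\epsilon_n^2\rceil$, and consider the set

$$
\sigma^{-1}\le n,\qquad\sum_{j>J'}w_j\le1/n .
$$

Since $-\log\sum_{j>J'}w_j\sim\mathrm{Ga}(J',\omega_0)$, its complement has prior probability at most

$$
Ce^{-bn/2}+(e\omega_0\log n/J')^{J'}.
$$

This is at most $e^{-5n\tilde\epsilon_n^2}$ for large $n$.

Round $\sigma^{-1}$ to accuracy $n^{-1}$, and the first $J'$ weights and locations to accuracy $n^{-2}$. By (A10) this gives an $L^1$ net of radius $C/n$, and hence a Hellinger net of radius $Cn^{-1/2}$, with at most $\exp(CJ'\log n)$ points. So (b) holds with $\epsilon_n=\tilde\epsilon_n\log n$. □

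### Proof of Corollary 2

By Theorem 3 and Proposition 2, the posterior concentrates on $\sigma\le h_n^2$, where $h_n=n^{-1/(2q+d)}(\log n)^{t'}$ for some $t'$. Apply Lemma 2 with this $h_n$, conditionally on $\sigma$ and the latent locations, as in the proof of Theorem 2. □
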